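# A Short Proof of Identification and Double Robustness for the Effect of Treatment on the Treated With an Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is self-selected, an instrumental variable (IV) can help to recover the average effect of treatment on the treated (ETT). Liu, Miao, Sun, Robins and Tchetgen Tchetgen gave a condition for identification in this setting and constructed a doubly robust (DR) estimator. We derive double robustness from a single identity with a two-line proof. The identity covers both parameters and both submodels, and it includes the inverse probability weighted (IPW) and outcome regression (OR) estimators as special cases. We also replace their four identification arguments for separable treatment mechanisms by one comparison, which holds for every strictly log-concave link and uses only two values of the instrument.

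**Keywords:** Double robustness; Effect of treatment on the treated; Instrumental variable; Log-concavity; Selection bias.

## 1. Introduction

An evaluation of a drug or a social program often asks what it did for the people who took it. Their outcomes without treatment are unobserved, and untreated people may differ from them in ways that the covariates do not record. An IV shifts the chance of treatment without shifting the treatment-free outcome, so it carries information about this difference.

An IV alone does not identify a treatment effect. Robins (1994) restricted the form of the effect, and Imbens and Angrist (1994) assumed monotonicity and studied compliers. Liu et al. (2015) restricted instead the dependence of treatment on the treatment-free outcome. They characterized identification (their Proposition 1) and proposed IPW and OR estimators (Propositions 2 and 3). Their main result, Proposition 4, is that a combined estimator of the selection bias parameter and the ETT is consistent when either of two working models is correct. Sun et al. (2018) developed the missing data analogue, and Sun, Miao and Wickramarachchi (2023) studied a different union model.

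The existing proofs proceed by cases or through general theory. Liu et al. first represent a counterfactual regression among the treated as an exponential tilt. They then make four calculations, one for each parameter in each submodel, and treat IPW and OR separately. For a known selection bias function, double robustness goes back to Robins and Rotnitzky (2001) and Vansteelandt, Rotnitzky and Robins (2007). In that setting Rotnitzky, Smucler and Robins (2021, Example 3 of the arXiv version) show that the bias is a product of two errors, using their theory of influence functions and Riesz representers. Nabi et al. (2024) expand the remainder directly.

In this paper, we factor the error before averaging it and then make one substitution. No counterfactual regression, tilting formula or influence function is needed. The product form of the bias is due to the work just cited, and factoring before averaging is familiar when there is no unmeasured confounding (Lunceford and Davidian, 2004). Our contribution is to reduce all three consistency results to this one step. We also supply the passage from unbiased equations to consistent roots, which the original proof leaves implicit.

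For separable treatment mechanisms, Liu et al. use explicit algebra or differentiation, depending on the link and the type of data. We keep the last step of their logistic proofs, that one probability density cannot lie below a different one, and reach it by monotonicity alone. Wang, Shao and Kim (2014) used monotonicity for a different kind of instrument, one excluded from the selection mechanism. We also recall a fixed-point treatment of the separable logistic model by Park and Tchetgen Tchetgen (2026), whose text we have not been able to consult.

Section 2 sets out the notation. Section 3 treats identification, Section 4 treats estimation, and Section 5 is a short discussion. All proofs are in the appendices. Result numbers for Liu et al. refer to their arXiv manuscript.

## 2. Preliminary Results

The data are independent copies of $O=(A,Y,Z,C)$, consisting of a binary treatment, an outcome, an instrument and covariates. Write $X=(Z,C)$. The IV assumptions are as follows.

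**(IV.1)** The potential outcomes $Y_0,Y_1$ do not depend on the value assigned to $Z$.

**(IV.2)** $Y_0$ and $Z$ are independent given $C$.

**(IV.3)** For almost every $c$, $\Pr(A=0\mid Z,C=c)$ is not almost surely constant given $C=c$.

We assume $Y=AY_1+(1-A)Y_0$, $\Pr(A=1)>0$ and $E|Y_0|<\infty$. The ETT equals $E(Y\mid A=1)-\psi$, so the quantity to be estimated is
$$\psi=E(AY_0)/E(A).$$

The extended propensity score $\pi=\Pr(A=1\mid Y_0,X)$ is assumed to lie in $(0,1)$. Its odds can be written as
$$\frac{\pi}{1-\pi}=e^{\alpha(Y_0,X)+\beta(X)},\qquad \alpha(0,X)=0, \tag{2.1}$$
where $\alpha$ is the selection bias function and $\beta$ is the baseline log odds.

## 3. Nonparametric Identification

A model is a collection of candidate pairs $(s,f)$. Here $s=\Pr(A=0\mid Y_0,X)$, and $f$ is the density of $Y_0$ given $C$ with respect to a fixed $\sigma$-finite measure. The law of $X$ and the conditional law of $Y_1$ are unrestricted. Equalities between functions are understood almost everywhere.

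**Condition 1.** Any two candidates with $s_1f_1=s_2f_2$ have $f_1=f_2$.

In that case $s_1=s_2$ wherever $f_1>0$. Thus Condition 1 is the requirement of Liu et al. that $s_1/s_2\ne f_2/f_1$ for distinct candidates, with the denominators cleared.

**Proposition 1.** Under (IV.1)–(IV.2), the law of $(A,Y_0,Z,C)$ is identified exactly when Condition 1 holds.

The work lies in verifying the condition, which the next result does for a large class of models.

**Proposition 2.** Let $G:\mathbb R\to(0,1)$ be strictly increasing, with $\log G$ strictly concave. Condition 1 holds for the collection of all candidates that satisfy (IV.1)–(IV.3) and
$$s=G\{q(Z,C)+r(Y_0,C)\},$$
where the measurable functions $q,r$ and the density $f$ are otherwise arbitrary.

**Example 1.** The logistic and normal distribution functions both qualify as $G$. Proposition 2 therefore contains Examples 2–5 of Liu et al. It removes their differentiability assumptions and extends their probit result to a binary instrument.

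## 4. Estimation

### 4.1. A bias identity

Put $R=(1-A)e^{\alpha(Y_0,X)}$. For an integrable function $g=g(Y_0,C)$ and arbitrary functions $b,m$ of $X$, define
$$Q=bR(g-m)+Am.$$
This is a function of the observed data, because $R=0$ for the treated.

**Lemma 1.** Under (2.1),
$$E(Q-Ag\mid X)=(b-e^{\beta})\,E\{R(g-m)\mid X\}. \tag{4.1}$$

In particular, $Q$ and the unobserved variable $Ag$ have the same mean given $X$ whenever
$$b=e^\beta\qquad\text{or}\qquad m=\frac{E(Rg\mid X)}{E(R\mid X)}=\frac{E(e^\alpha g\mid A=0,X)}{E(e^\alpha\mid A=0,X)}. \tag{4.2}$$

### 4.2. DR estimator

We now recall the estimator of Liu et al. Take working models $f(Z\mid C;\rho)$, $\alpha(Y_0,X;\eta)$, $\beta(X;\theta)$ and $f(Y\mid A=0,X;\xi)$. The first two are correct throughout, with true values $\rho_0$ and $\eta_0$. The model $\mathcal M_a$ assumes that the third is also correct, and $\mathcal M_y$ assumes that the fourth is.

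Write $\gamma=(\eta,\theta)$ and $\nu=(\rho,\xi)$. Let $\hat\nu$ be the maximum likelihood estimator, with $\xi$ fitted among the untreated. Define
$$
\begin{aligned}
m_g&=\frac{E\{e^{\alpha(Y,X;\eta)}g(Y,C)\mid A=0,X;\xi\}}{E\{e^{\alpha(Y,X;\eta)}\mid A=0,X;\xi\}},\\
Q_g&=(1-A)e^{\alpha(Y,X;\eta)+\beta(X;\theta)}\{g(Y,C)-m_g\}+Am_g,\\
W&=(1-A)\{1+e^{\alpha(Y,X;\eta)+\beta(X;\theta)}\}.
\end{aligned}
$$
We write $Q_Y$ for $Q_g$ with $g(y,c)=y$, and $\bar h=h-E(h\mid C;\rho)$ for a function $h$ of $X$. Let $\mathbb P_n$ denote the sample average.

The analyst chooses integrable functions $h_1(X)$, $h_2(C)$, $\omega(X)$ and $g(Y_0,C)$. They may be vectors, in which case the arguments below apply to each coordinate. Set
$$V=\bigl(W-1,\;W\bar h_1,\;(W-1)h_2\bigr),\qquad U=\bigl(V,\;\bar\omega\{Q_g+(1-A)g\}\bigr).$$
The estimators $\hat\gamma=(\hat\eta^{DR},\hat\theta)$ and $\hat\psi^{DR}$ are given by
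$$\mathbb P_nU(\hat\gamma,\hat\nu)=0,\qquad \hat\psi^{DR}=\frac{\mathbb P_nQ_Y(\hat\gamma,\hat\xi)}{\mathbb P_nA}. \tag{4.3}$$
Liu et al. write the third equation as $\mathbb P_n\{W(h_2-\mathbb P_nh_2)\}=0$. This is equivalent to ours because the first equation gives $\mathbb P_nW=1$.

Their proof takes the convergence of the fitted parameters for granted. We state the usual regularity conditions explicitly.

**Condition 2.**

(a) $\hat\nu\to\nu^*=(\rho_0,\xi^*)$ in probability, and $\xi^*$ is the true value if the outcome model is correct.

(b) Roots are sought in a compact set $K$ containing $\gamma^*=(\eta_0,\theta^*)$. Here $\theta^*$ is the true value if the model for $\beta$ is correct, and otherwise solves $EV(\eta_0,\theta,\rho_0)=0$.

(c) For some compact neighborhood $N$ of $\nu^*$, the functions $U$ and $Q_Y$ are continuous in $(\gamma,\nu)\in K\times N$ and are bounded there by an integrable function of $O$.

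(d) The function $u(\gamma)=EU(\gamma,\nu^*)$ satisfies $u(\gamma)\ne u(\gamma^*)$ for all other $\gamma\in K$.

Note that (d) does not assume $u(\gamma^*)=0$. Our main result is Proposition 4 of Liu et al.

**Proposition 3.** Assume (IV.1)–(IV.2) and Condition 2. Under every law in $\mathcal M_a\cup\mathcal M_y$,
$$\hat\eta^{DR}\to\eta_0\qquad\text{and}\qquad\hat\psi^{DR}\to\psi\qquad\text{in probability}.$$
This holds for every sequence $\hat\gamma\in K$ with $\mathbb P_nU(\hat\gamma,\hat\nu)=o_p(1)$, and such sequences exist.

The outcome and instrument may be of any type, and $\alpha$ may have any parametric form.

Liu et al. restrict their choice of functions by requiring invertible Jacobians; see their (A.1) and (A.2). The following standard fact shows that the same requirement for (4.3) gives (d) on a ball around $\gamma^*$, together with exact roots.

**Lemma 2.** Assume (a) and (c), and suppose that (c) also holds for $\partial U/\partial\gamma$. Let $\gamma^\circ$ be a zero of $u$ in the interior of $K$, with $u'(\gamma^\circ)$ invertible. Then $u$ is one-to-one on every sufficiently small closed ball centered at $\gamma^\circ$. With probability tending to one, that ball contains exactly one root of (4.3).

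Condition 1 is not needed in Proposition 3 once (d) holds. Nor can it replace (d): without a restriction on the root, the consistency statement is false.

**Example 2.** Omit covariates. Let $Z$ be Bernoulli$(1/2)$ and $\Pr(A=1\mid Z=z)=p_z$, where $0<p_0<p_1<1$. Let $Y_0$ be uniform on $\{0,1,2\}$ and independent of $(A,Z)$. Use $\alpha=\eta Y_0$, saturated models otherwise, no $h_2$, and
$$h_1=\omega=Z,\qquad (g(0),g(1),g(2))=(2,-3,1).$$
All working models are correct, Condition 1 holds by Proposition 2, and $(\eta_0,\psi)=(0,1)$. The Jacobian at the truth is invertible. Nevertheless, along a second sequence of roots, $(\hat\eta^{DR},\hat\psi^{DR})$ tends to $(\log2,\,10/7)$.

### 4.3. IPW and OR estimators

Replacing $m_g$ and $m_Y$ by zero in (4.3) gives the IPW estimator of Liu et al. Replacing $e^{\beta(X;\theta)}$ by zero, and dropping $\theta$ and $V$, gives their OR estimator. Their Propositions 2 and 3 therefore need no further calculation.

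**Corollary 1.** Assume (IV.1)–(IV.2) and Condition 2 for the respective equations. The IPW estimator is consistent if the models for $\pi$, with any link, and for $f(Z\mid C)$ are correct. The OR estimator is consistent in $\mathcal M_y$.

## 5. Discussion

The proof separates the roles of the assumptions. The factorization (2.1) of the treatment odds gives double robustness by itself. The instrument enters once, through $E(g\mid X)=E(g\mid C)$, to supply an equation for $\eta$. For identification in separable models, strict log-concavity is the only special feature of the logistic and probit links that is needed. We have not addressed the semiparametric efficiency bound, which is a separate result of Liu et al.

## References

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* **62**, 467–475.

Liu, L., Miao, W., Sun, B., Robins, J. and Tchetgen Tchetgen, E. (2015). Identification and inference for marginal average treatment effect on the treated with an instrumental variable. arXiv:1506.08149. Published in *Statist. Sinica* **30** (2020), 1517–1541.

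Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. *Stat. Med.* **23**, 2937–2960.

Nabi, R., Bonvini, M., Kennedy, E. H., Huang, M.-Y., Smid, M. and Scharfstein, D. O. (2024). Semiparametric sensitivity analysis: unmeasured confounding in observational studies. *Biometrics* **80**. arXiv:2104.08300.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* **4**, 2111–2245.

Park, C. and Tchetgen Tchetgen, E. (2026). Nonparametric inference with an instrumental variable under a separable binary treatment choice model. Preprint, cited from memory.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* **23**, 2379–2412.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer." *Statist. Sinica* **11**, 920–936.

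Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* **108**, 231–238. arXiv:1904.03725.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statist. Sinica* **28**, 1965–1983.

Sun, B., Miao, W. and Wickramarachchi, D. S. (2023). On doubly robust estimation with nonignorable missing data using instrumental variables. arXiv:2311.08691.

Vansteelandt, S., Rotnitzky, A. and Robins, J. (2007). Estimation of regression models for the mean of repeated outcomes under nonignorable nonmonotone nonresponse. *Biometrika* **94**, 841–860.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* **24**, 1097–1116.

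## Appendix A. Proofs of propositions

**Proof of Proposition 1.** The observed law determines, and is determined by, three objects: the law of $X$, the density $sf$ of $(Y,A=0)$ given $X$, and the law of $Y$ given $(A=1,X)$. The first and third vary freely of $(s,f)$. Hence two candidates can produce the same observed law exactly when $s_1f_1=s_2f_2$.

Given $X$, the density of $(A,Y_0)$ is $sf$ at $A=0$ and $f-sf$ at $A=1$. Two candidates with equal products therefore have the same joint law exactly when $f_1=f_2$. ∎

**Proof of Proposition 2.** Suppose $s_1f_1=s_2f_2$. Fix $c$ outside a null set and suppress it. By (IV.3) and Fubini's theorem, there are values $z_0,z_1$ at which the equality holds for almost every $y$, and for which
$$\Pr(A=0\mid z_1)>\Pr(A=0\mid z_0).$$
Put $v_j(y)=q_j(z_0)+r_j(y)$ and $\delta_j=q_j(z_1)-q_j(z_0)$. Both $\delta_j$ are positive because $G$ is increasing. Label the candidates so that $\delta_1\ge\delta_2$. We have
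$$f_1G(v_1)=f_2G(v_2),\qquad f_1G(v_1+\delta_1)=f_2G(v_2+\delta_2). \tag{A.1}$$
The two densities vanish together. Elsewhere, division gives
$$\frac{G(v_1+\delta_1)}{G(v_1)}=\frac{G(v_2+\delta_2)}{G(v_2)}.$$
For $\delta>0$, the ratio $G(v+\delta)/G(v)$ increases in $\delta$ and, by strict log-concavity, strictly decreases in $v$. Thus $v_1\ge v_2$, and the first equation in (A.1) gives $f_1\le f_2$. Both densities integrate to one, so they are equal. ∎

**Proof of Lemma 1.** By the definition of $Q$ and by (2.1),
$$Q-Ag=(bR-A)(g-m),\qquad E(A\mid Y_0,X)=\pi=E(e^\beta R\mid Y_0,X).$$
Since $g-m$ is a function of $(Y_0,X)$, we may replace $A$ by $e^\beta R$ when taking the mean of the product given $X$. This is (4.1). The conditional means are finite because $E\{R(1+|g|)\mid X\}=e^{-\beta}E\{A(1+|g|)\mid X\}$. ∎

**Proof of Proposition 3.**

*Step 1: the means.* At $(\gamma^*,\nu^*)$, $Q_g$ is the variable $Q$ of Lemma 1 with $b=e^{\beta(X;\theta^*)}$ and $m=m_g$. The first alternative in (4.2) holds in $\mathcal M_a$, and the second holds in $\mathcal M_y$. In either case $E(Q_g\mid X)=E(Ag\mid X)$, and likewise for $Q_Y$. Hence, using (IV.2),
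$$EQ_Y=E(AY_0),\qquad E\{Q_g+(1-A)g\mid X\}=E(g\mid X)=E(g\mid C).$$
Since $E(\bar\omega\mid C)=0$, the last block of $U$ has mean zero. Also $EV=0$: this follows from $E(W\mid X)=1$ in $\mathcal M_a$, and from the definition of $\theta^*$ otherwise. Thus $u(\gamma^*)=0$.

*Step 2: the limits.* We use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). If $F(O,\tau)$ is continuous in $\tau$ on a compact set and $E\sup_\tau\|F\|<\infty$, then $EF$ is continuous and $\sup_\tau\|\mathbb P_nF-EF\|=o_p(1)$. With (a) and (c), this gives
$$\sup_{\gamma\in K}\|\mathbb P_nU(\gamma,\hat\nu)-u(\gamma)\|=o_p(1). \tag{A.2}$$
Since $u(\gamma^*)=0$, a minimizer of $\|\mathbb P_nU(\cdot,\hat\nu)\|$ over $K$ is a sequence of the required kind.

For any such sequence, (A.2) gives $u(\hat\gamma)=o_p(1)$. By (d) and compactness, $\|u\|$ is bounded away from zero on $K$ outside each neighborhood of $\gamma^*$. Hence $\hat\gamma\to\gamma^*$ in probability. The uniform law applied to $Q_Y$ now gives $\hat\psi^{DR}\to E(AY_0)/E(A)=\psi$. ∎

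**Proof of Lemma 2.** Put $J=u'(\gamma^\circ)$. Take a ball of radius $\varepsilon$ around $\gamma^\circ$ on which $\|I-J^{-1}u'\|\le1/4$. The map $\gamma\mapsto\gamma-J^{-1}u(\gamma)$ is $1/4$-Lipschitz there, so $u$ is one-to-one.

Apply (A.2) to $U$ and to its derivative. With probability tending to one, the map $\gamma\mapsto\gamma-J^{-1}\mathbb P_nU(\gamma,\hat\nu)$ is $1/2$-Lipschitz and moves the center by at most $\varepsilon/2$. It is then a contraction of the ball into itself, and its unique fixed point is the unique root. ∎

**Proof of Corollary 1.** The first alternative in (4.2) allows $m=0$, and the second allows $b=0$. The proof of Proposition 3 therefore applies unchanged. For IPW, Step 1 uses the working odds only at the true parameter, where they equal (2.1) whatever the link. ∎

## Appendix B. Proofs for examples

**Proof of Example 1.** For the logistic function, $(\log G)'=1-G$ is strictly decreasing. For the normal distribution function,
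$$\frac{G(v)}{G'(v)}=\int_0^\infty e^{vt-t^2/2}\,dt$$
is strictly increasing in $v$, so again $(\log G)'$ is strictly decreasing. ∎

**Proof of Example 2.** Write $t=e^\eta$ and $\beta(z;\theta)=\theta_z$. At $\nu^*$,
$$m_g=\frac{(t-1)(t-2)}{1+t+t^2},\qquad m_Y=\frac{t+2t^2}{1+t+t^2}.$$
For every $\gamma$, the first term of $Q_g$ has mean zero given $Z$, by the definition of $m_g$. The same holds for $Q_Y$. Since $E\{(1-A)g\mid Z\}=0$, the last coordinate of $u$ is $(p_1-p_0)m_g/4$. It does not involve $\theta$, and it has simple zeros at $\eta=0$ and $\eta=\log2$.

The other two coordinates of $u$ are an invertible linear transformation of
$$E(W\mid Z=z)-1=\tfrac13(1-p_z)e^{\theta_z}(1+t+t^2)-p_z,\qquad z=0,1.$$
For each $\eta$, these vanish at a unique $\theta$ and have an invertible derivative in $\theta$. Thus $u$ has two zeros, and its block triangular Jacobian is invertible at both.

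Lemma 2 and (A.2), applied on a ball around the second zero, give roots with $\hat\eta^{DR}\to\log2$. Along these roots $\hat\psi^{DR}$ tends to $m_Y$ at $t=2$, which is $10/7$. ∎
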